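# Near-optimal sediment replenishment under random observations can require exponentially many thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sediment placed below a dam is washed away at a rate that depends on the flow regime. In a model of Yoshioka (2020), the regime is a Markov chain and the store can be refilled at Poisson observation times. The optimal policy is assumed there to have one threshold per regime. We study how many replenishment intervals, or bands, are really needed. For positive transport rates, two regimes never need more than one band each, while three regimes can need arbitrarily many. We then count the bands of stationary policies that are $\varepsilon$-optimal from every initial state. Here the cost coefficients and the observation intensity equal one, and the discount rate may be as small as $\varepsilon$. Rivers with $O(n)$ regimes can force $2^n$ bands at a tolerance $2^{-O(n)}$. The worst-case count for $I$ regimes is therefore $\varepsilon^{-\Theta(1)}$ when $\ln(1/\varepsilon)\le I\le1/\varepsilon$. Under a bound on regime switching per unit of transported sediment, it falls to $\exp\Theta(\sqrt{\ln I\,\ln(1/\varepsilon)})$ when $\ln^2(1/\varepsilon)\le I\le 1/\varepsilon$.

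## 1. Introduction

### 1.1 Problem background

A dam cuts off the sediment supply of the reach below it, and a manager can compensate by bringing in material. Yoshioka (2020) formulated this task as an impulse control problem. The manager visits the site at random times and either fills the store or leaves it alone. Each refill has a fixed and a proportional cost, and time spent with an empty store is penalized.

For a single flow regime, that paper constructs an exact solution with a threshold policy. For several regimes, its Proposition 4 verifies optimality on the assumption that a smooth solution of threshold type exists. The assumption is supported by computations for one river.

A natural way to improve this theory would be to prove the assumption, or at least to show that a few thresholds per regime come very close to the optimum. This paper determines how far such an improvement can go.

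### 1.2 Mathematical background

Simple policies are optimal in many related models. Examples are Poisson-time control of Brownian motion (Wang, 2001) and of Lévy processes (Noba and Yamazaki, 2025), and inventory control with Markov-modulated demand (Sethi and Cheng, 1997). These results use convex running costs, and the depletion penalty is not convex. Yoshioka et al. (2020) verified a threshold policy for sediment removed by uniformly distributed jumps, subject to a solvability condition.

The stored volume plays the role of a remaining time, so the problem also resembles a finite-horizon continuous-time Markov decision process. Such processes have optimal policies with finitely many switches (Miller, 1968; Rabe and Schewe, 2011). Majumdar et al. (2020) realized zeros of linear dynamical systems as switching times. The closest quantitative work is that of Fearnley et al. (2011). They iterate the optimality equation on short cells and bound the number of pieces of the iterates from above. Proposition 5 below adapts their method.

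Lower bounds for general decision processes would not transfer to the sediment model. Its chain is uncontrolled, and the only comparison ever made is between the value function and an affine function. Rectifier networks can double a number of oscillations in each layer (Montúfar et al., 2014; Telgarsky, 2016), and we borrow this idea. However, those constructions subtract one computed function from another, whereas a Markov chain can only average. We replace subtraction by an exact translation of periodic pulses that uses non-negative weights.

### 1.3 Our contribution

A band is a connected component of the set of storage levels at which a stationary policy replenishes in a given regime. Let $\mathcal N(I,\varepsilon)$ be the worst-case number of bands needed for $\varepsilon$-optimality from every initial state. The worst case is over rivers with at most $I$ regimes, unit cost coefficients, unit observation intensity, and discount rate at least $\varepsilon$. Let $\mathcal N_b(I,\varepsilon)$ be the same quantity under the switching bound (2) below, with $\Lambda=I$. Set $L=\ln(1/\varepsilon)$. We prove the following.

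- **Few regimes (Propositions 2 and 3).** With positive transport rates, two regimes need at most one band each. For three regimes no bound on the exactly optimal policy exists.
- **Unrestricted rivers (Proposition 11).** There are rivers with $O(n)$ regimes that need $2^n$ bands at a tolerance $2^{-O(n)}$. For small $\varepsilon$ and $L\le I\le 1/\varepsilon$,
$$\ln\mathcal N(I,\varepsilon)=\Theta(L).$$
- **Bounded switching (Proposition 9).** For small $\varepsilon$ and $L^2\le I\le1/\varepsilon$,
$$\ln\mathcal N_b(I,\varepsilon)=\Theta\big(\sqrt{L\ln I}\big).$$

All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 1.4 Organization of this paper

Section 2 states the model. Section 3 treats few regimes and proves the upper bounds. Section 4 constructs the rivers that give the lower bounds. Section 5 concludes.

## 2. Mathematical model

### 2.1 Dynamics

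The regime $\alpha_t$ is a Markov chain on $I$ states with rates $\nu_{ij}\ge0$, where $\nu_{ii}=0$. Write $\nu_i=\sum_j\nu_{ij}$. Regime $i$ has transport rate $S_i\ge0$. Between interventions, the storage $Y_t\in[0,1]$ obeys
$$\mathrm dY_t=-S_{\alpha_t}\chi_{\{Y_t>0\}}\,\mathrm dt .$$
The observation times $\tau_1<\tau_2<\cdots$ form an independent Poisson process of intensity $\lambda>0$. At $\tau_k$ the manager sees $(\alpha_{\tau_k},Y_{\tau_k})$ and may raise the storage to 1.

### 2.2 Performance index and number of bands

For $c,d,\delta>0$, the performance index is
$$\phi(i,y)=\mathbb E^{i,y}\Big[\int_0^\infty e^{-\delta s}\chi_{\{Y_s=0\}}\,\mathrm ds+\sum_{k:\ \text{refill at }\tau_k}e^{-\delta\tau_k}\big(d+c(1-Y_{\tau_k})\big)\Big].\tag{1}$$
Its infimum over non-anticipating policies is $\Phi_i(y)$. We call the data $(\nu,S,\lambda,c,d,\delta)$ a *river*.

A stationary policy is a family of Borel sets $R_i\subset[0,1]$. It refills when $Y_{\tau_k}\in R_{\alpha_{\tau_k}}$. Its *bands* are the connected components of the sets $R_i$, so a threshold policy has at most $I$ bands. The policy is *$\varepsilon$-optimal* if $\phi(i,y)\le\Phi_i(y)+\varepsilon$ for all $(i,y)$.

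Given $\Lambda>0$, call regime $i$ *slow* if $\nu_i\le\Lambda S_i$. The switching bound is
$$\nu_{ij}\nu_{jl}>0\quad\Longrightarrow\quad\text{at least one of } i,j,l \text{ is slow}.\tag{2}$$
It holds, for example, if every regime switches at rate at most $\Lambda$ per unit of transported sediment. It also permits up to two successive regimes without transport.

Consider all rivers with an irreducible chain on at most $I$ regimes, some $S_i>0$, $c=d=\lambda=1$, and $\delta\ge\varepsilon$. We define $\mathcal N(I,\varepsilon)$ as the least number such that each of them has an $\varepsilon$-optimal stationary policy with at most that many bands. Imposing (2) with $\Lambda=I$ defines $\mathcal N_b(I,\varepsilon)$.

### 2.3 Optimality equation

Write $u^\pm=\max\{\pm u,0\}$ and
$$K_i(y)=\Phi_i(1)+d+c(1-y),\qquad \Gamma_i=K_i-\Phi_i .$$
The next proposition collects the standard facts that we use.

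***Proposition 1***

*Each $\Phi_i$ is non-increasing, takes values in $[0,1/\delta]$, and is Lipschitz on $(0,1]$. If $S_i>0$, then $\Phi_i\in C^1[0,1]$. Moreover,*
$$S_i\chi_{\{y>0\}}\Phi_i'+(\delta+\nu_i)\Phi_i+\lambda(\Phi_i-K_i)^+=\sum_j\nu_{ij}\Phi_j+\chi_{\{y=0\}}.\tag{3}$$
*For a stationary policy, let $\varrho_i=\Gamma_i^+$ on $R_i$ and $\varrho_i=\Gamma_i^-$ elsewhere. Then*
$$\phi(i,y)-\Phi_i(y)=\mathbb E^{i,y}\sum_{k\ge1}e^{-\delta\tau_k}\varrho_{\alpha_{\tau_k}}(Y_{\tau_k}).\tag{4}$$

**(Proof of Proposition 1)**

At the observation times we have a discounted Markov decision problem with two actions and bounded costs. Its value is the unique bounded solution of
$$\Phi_i(y)=\mathbb E^{i,y}\Big[\int_0^{\tau_1}e^{-\delta s}\chi_{\{Y_s=0\}}\mathrm ds+e^{-\delta\tau_1}\min\{\Phi_{\alpha_{\tau_1}},K_{\alpha_{\tau_1}}\}(Y_{\tau_1})\Big].\tag{5}$$
The right side is a contraction that preserves non-increasing functions. Never refilling costs at most $1/\delta$. Subtracting (5) from the corresponding equation for $\phi$ and iterating gives (4).

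Conditioning on the first switch or observation gives
$$\Phi_i(y)=\int_0^\infty e^{-(\delta+\lambda+\nu_i)s}U_i\big((y-S_is)^+\big)\mathrm ds,\qquad U_i=\chi_{\{y=0\}}+\sum_j\nu_{ij}\Phi_j+\lambda\min\{\Phi_i,K_i\}.$$
Since $U_i$ is bounded, the components with $S_i>0$ are Lipschitz. At each $y>0$, the other components solve a contractive algebraic system with Lipschitz data, so they are Lipschitz on $(0,1]$. Hence so is $U_i$. The $C^1$ property and (3) now follow from the formula. ∎

By (4), the policy $R_i=\{\Gamma_i<0\}$ is optimal. We also use two further consequences of (4).

- **(E1)** If $|\tilde\Gamma_i-\Gamma_i|\le\Delta$ everywhere, the policy $\{\tilde\Gamma_i<0\}$ is $(\lambda\Delta/\delta)$-optimal.
- **(E2)** If $S_i=0$, the loss from $(i,y)$ is at least $\lambda\varrho_i(y)/(\delta+\lambda+\nu_i)$.

## 3. Mathematical analysis

### 3.1 Cases with few regimes

Assume in this subsection that all $S_i>0$, and put $g_i=\Gamma_i'$. By (3), $g_i$ is Lipschitz. Differentiating (3), and comparing it at $0$ and $0+$, gives
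$$S_ig_i'=-\big(\delta+\nu_i+\lambda\chi_{\{\Gamma_i<0\}}\big)g_i+\sum_j\nu_{ij}g_j-\delta c\quad\text{a.e.},\qquad g_i(0)=\frac1{S_i}-c.\tag{6}$$
Note also that $\Gamma_i(1)=d>0$.

***Proposition 2***

*If $I=2$ and $S_1,S_2>0$, then each set $\{\Gamma_i<0\}$ is an interval, possibly empty.*

**(Proof of Proposition 2)**

Suppose that this fails for $i=1$. Since $\Gamma_1(1)>0$, the function $g_1$ takes a positive, a negative and a positive value, in this order. So there are $u<v$ with $g_1(u)=g_1(v)=0$ and $g_1<0$ on $(u,v)$. By (6), $g_2^+$ is non-increasing on $[u,v]$.

Variation of constants expresses $g_1(y)$ as an integral of $\nu_1g_2-\delta c$ over $[u,y]$ with a positive weight. Thus $\nu_1g_2^+<\delta c$ at points arbitrarily close to $u$ on the right. By monotonicity this holds on all of $(u,v)$. Then $g_1(v)<0$, a contradiction. ∎

***Proposition 3***

*For every $n$ there is an irreducible river with three regimes and positive transport rates in which every optimal stationary policy has at least $n$ bands in one regime.*

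**(Proof of Proposition 3)**

Index the regimes by $j\in\mathbb Z/3$ and put $\zeta=e^{2\pi\mathrm i/3}$. Choose
$$c=1,\qquad 1/S_j=1+\tfrac12\operatorname{Im}\zeta^j,\qquad \nu_{j,j+1}=aS_j,\qquad \tfrac{\sqrt3}{2}a=\tfrac{5\pi}6+2n\pi ,$$
with all other rates zero. Let $\lambda,\delta,d\to0$. By (6) and Gronwall's inequality, $g_j$ converges uniformly to the solution of $g_j'=a(g_{j+1}-g_j)$ with the same initial values. This solution is $\frac12\operatorname{Im}(\zeta^je^{a(\zeta-1)y})$. Hence, uniformly on $[0,1]$,
$$\Gamma_0(y)=d-\int_y^1g_0\ \longrightarrow\ \frac{e^{-3ay/2}}{2\sqrt3\,a}\sin\Big(\frac{\sqrt3}{2}ay-\frac{5\pi}6\Big).$$
For small $\lambda,\delta,d$, there are therefore $n$ open intervals on which $\Gamma_0<0$, separated by open intervals on which $\Gamma_0>0$. By (4), an optimal $R_0$ meets each interval of the first kind and contains none of the second kind. ∎

The oscillations in this example decay exponentially in $n$. The rest of the paper concerns the bands that remain necessary when a loss $\varepsilon$ is accepted.

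### 3.2 Full problem: upper bounds

***Proposition 4***

*Every river has an $\varepsilon$-optimal stationary policy with at most $\lceil\lambda c/(\delta\varepsilon)\rceil$ bands per regime.*

**(Proof of Proposition 4)**

Divide $[0,1]$ into $J=\lceil\lambda c/(\delta\varepsilon)\rceil$ equal cells. On a cell with left end $y_0$, put $\tilde\Gamma_i=K_i(y_0)-\Phi_i$. This function is monotone on the cell and differs from $\Gamma_i$ by at most $c/J$. Apply (E1). ∎

***Proposition 5***

*Assume (2). For an integer $k\ge1$, put $J=\lceil\Lambda(\lambda/(\delta^2\varepsilon))^{1/k}\rceil$. There is an $\varepsilon$-optimal stationary policy with at most $3IJ(24I^2k)^{3k}$ bands.*

**(Proof of Proposition 5)**

Divide $(0,1]$ into $J$ equal cells $(y_0,y_0+1/J]$. On each cell set $u^0=0$, and define $u_i^{n+1}$ by the scalar equation
$$S_i(u_i^{n+1})'+(\delta+\nu_i)u_i^{n+1}+\lambda(u_i^{n+1}-K_i)^+=\sum_j\nu_{ij}u_j^n,\tag{7}$$
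with $u_i^{n+1}(y_0)=\Phi_i(y_0)$ when $S_i>0$.

*Accuracy.* The errors $e_i^n=u_i^n-\Phi_i$ satisfy
$$S_i(e_i^{n+1})'+\gamma(y)e_i^{n+1}=\sum_j\nu_{ij}e_j^n$$
for some bounded $\gamma\ge\delta+\nu_i$. In the supremum norm on the cell, it follows that
$$\|e_i^{n+1}\|\le\max_{j:\,\nu_{ij}>0}\|e_j^n\|,\tag{8}$$
where an empty maximum is zero. If $i$ is slow, integration over the cell gives the same bound with an extra factor $\Lambda/J$. By (2), every three iterations gain this factor. Thus $\|e_i^{3k}\|\le(\Lambda/J)^k/\delta\le\delta\varepsilon/\lambda$. Refill where $u_i^{3k}>K_i$, and act optimally at $y=0$. By (E1), this policy is $\varepsilon$-optimal.

*Counting.* Let $\mathcal E$ consist of $0$ and the numbers $-(\delta+\nu_i)/S_i$ and $-(\delta+\nu_i+\lambda)/S_i$ for $S_i>0$. Let $V_n$ be the span of the functions $y^le^{\mu y}$ with $\mu\in\mathcal E$ and $0\le l\le n+1$. Its dimension is at most $q_n=(2I+1)(n+2)$. The exponents are real, so by Rolle's theorem a non-zero element has fewer than $q_n$ zeros.

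Consider an open interval on which all $u_j^n\in V_n$. The function $v=u_i^{n+1}-K_i$ satisfies
$$S_iv'+\big(\delta+\nu_i+\lambda\chi_{\{v>0\}}\big)v=\sum_j\nu_{ij}u_j^n+cS_i-(\delta+\nu_i)K_i\ \in V_n .$$
Split the interval into at most $q_n$ parts on which the right side has constant sign. If $S_i=0$, then $v$ has that sign. If $S_i>0$, then $v$ times a positive integrating factor is monotone on each part. One further cut per part therefore makes $\chi_{\{v>0\}}$ constant. Equation (7) is then linear with constant coefficients, and $u_i^{n+1}\in V_{n+1}$.

Refining over all $i$ multiplies the number of intervals by at most $2Iq_n$, which is at most $24I^2k$ for $n<3k$. So the policy is constant on each of at most $(24I^2k)^{3k}$ open intervals per cell. Counting their endpoints and $y=0$ gives the bound. ∎

## 4. Construction of the lower bounds

Throughout this section, $c=d=\lambda=1$.

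### 4.1 A class of rivers

Fix $0<\eta\le1/2$ and $a\ge1$, and put $\delta=\eta^2$. The river has three kinds of regimes.

- The *rest regime* $0$ has $S_0=0$. It jumps to the return regime at rate $\delta^3$.
- The *return regime* has $S=1$. It jumps at rate 1 to a uniformly chosen working regime.
- The *working regimes* form a finite list. Each jumps only to earlier working regimes or to $0$. A working regime is either *dry*, with $S_i=0$ and $\nu_i=\eta$, or *wet of speed $r\ge1$*, with $S_i=1/\delta$ and $\nu_i=ar/\delta$.

The chain is irreducible. For working regimes and for $0$, use the variable $t=ay$ and set
$$G_i(t)=2-t/a-\Phi_i(t/a).$$
For a working regime, let $\bar G_i=\sum_j(\nu_{ij}/\nu_i)G_j$. The next proposition says that a wet regime integrates $\bar G_i$ and a dry regime takes its positive part.

***Proposition 6***

*Suppose that each path through working regimes contains at most $\ell$ wet ones, and that $2^\ell e^{-a/2}\le\delta^2$. Then $|G_i|\le3$, and for $0<t\le a$,*
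$$G_0=2-t/a+O(\delta),\tag{9}$$
$$G_i'=r(\bar G_i-G_i)-1/a+O(\delta),\quad G_i(0)=-1+O(\delta)\qquad(i\text{ wet of speed }r),\tag{10}$$
$$G_i=(\bar G_i)^++O(\eta)\qquad(i\text{ dry}).\tag{11}$$
*If $i$ is dry and $|\bar G_i(t)|\ge10\eta$, every $\delta$-optimal stationary policy refills at $(i,t/a)$ exactly when $\bar G_i(t)<0$.*

**(Proof of Proposition 6)**

Start in a working regime or in $0$. Given the path, the total transport capacity before reaching $0$ is a sum of at most $\ell$ independent exponential variables with rates at least $a$. By the exponential Markov inequality, it reaches 1 with probability at most $2^\ell e^{-a/2}\le\delta^2$. The expected discounted penalty after the first exit from $0$ is at most $\delta^{-1}\delta^3/(\delta+\delta^3)\le\delta$.

Never refilling therefore gives $\Phi_i(1)\le2\delta$, and $\Phi_0(y)\le\delta$ for $y>0$. The latter is (9). Refilling only at $\tau_1$ gives $\Phi_i\le3+2\delta$, so $|G_i|\le 3$.

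Let $\mu$ be the minimum of $\Phi_j(0)$ over all regimes. By (5), $(1+\delta)\mu\ge1+\min\{\mu,2\}$. Since $\delta\le1/4$, this forces $\mu\ge3/(1+\delta)$. Hence $G_i(0)=-1+O(\delta)$.

For a working regime, (3) reads
$$aS_iG_i'+\nu_i(G_i-\bar G_i)=-S_i+\delta\Phi_i+\Gamma_i^-,\qquad\Gamma_i=G_i+\Phi_i(1).$$
For wet $i$, division by $a/\delta$ gives (10). For dry $i$, put $F=\bar G_i+\Phi_i(1)+\eta\Phi_i$, so that $|F-\bar G_i|\le5\eta$. The equation becomes $\eta\Gamma_i-\Gamma_i^-=\eta F$, that is,
$$\Gamma_i=F^+-\frac{\eta}{1+\eta}F^- .$$
This gives (11). If $|\bar G_i|\ge10\eta$, then $\Gamma_i$ has the sign of $\bar G_i$ and $|\Gamma_i|\ge5\delta/(1+\eta)$. By (E2), the wrong action loses at least $5\delta/((1+\eta)(1+\eta+\delta))>\delta$. ∎

### 4.2 Circuits with non-negative weights

A *circuit* is a list of functions $f_1,\dots,f_s$ on $[0,1]$, called gates. Gate $j$ has an input
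$$z_j=b_j+\sum_{l<j}w_{jl}f_l,\qquad w_{jl}\ge0,$$
where $b_j$ is a polynomial of degree at most two. A *rectifier* has $f_j=z_j^+$. An *integrator* has $b_j=0$ and $f_j(x)=\int_0^xz_j$. Put $\iota_j=1$ for integrators and $\iota_j=0$ for rectifiers.

The depth of gate $j$ is $h_j=1+\max\{h_l:w_{jl}>0\}$, with $h_j=1$ if there is no such $l$. The circuit has *weight at most $B$* if every sum $\sum_lw_{jl}$ and every coefficient of every $b_j$ is at most $B$ in absolute value.

***Proposition 7***

*There is an absolute constant $B_0$ with the following property. Let a circuit have $s$ gates, depth at most an integer $D$, and weight at most $B$, where $B\ge\max\{B_0,D^2\}$. Put*
$$\eta=B^{-5D},\qquad a=60D\ln B,\qquad A_j=B^{-4h_j}.$$
*There is a river as in Section 4.1, with $s+5D+2$ regimes and all speeds equal to 1, in which gate $j$ has a regime satisfying, for $0<t\le1/B$,*
$$G_j=e^{-t}\big(A_jf_j(Bt)-\iota_j\big)+O(h_j\eta).\tag{12}$$
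*The dry regimes are those of the rectifiers, and they satisfy $\bar G_j=e^{-t}A_jz_j(Bt)+O(h_j\eta)$. These estimates remain valid if more working regimes are appended, provided that $\ell\le10D\log_2B$.*

**(Proof of Proposition 7)**

If $\ell\le10D\log_2B$, then $2^\ell e^{-a/2}\le B^{-20D}=\delta^2$, so Proposition 6 applies. The river built below has $\ell\le6D$. The proof uses only (9)–(11), which explains the last assertion. Errors are not amplified by averaging, by taking positive parts, or by solving (10).

*Step 1: polynomial terms.* Put $m=5D$ and $\pi_l(t)=e^{-t}t^l/l!$. Introduce wet regimes $o_1,\dots,o_m$ of speed 1, where $o_k$ jumps to $o_{k-1}$ and $o_0=0$. Induction in (9) and (10) gives
$$G_{o_k}=2-t/a-3\sum_{l<k}\pi_l+O\big((k+1)\delta\big).$$
Take numbers
$$0\le\kappa\le2/a,\qquad|\beta_0|,|\beta_1|,|\beta_2|\le1/(2a),\qquad\beta_l=0\quad(l\ge3).\tag{13}$$
The sequence $(2-l/a-\kappa-\beta_l)/3$, for $0\le l<m$, is non-increasing and lies in $[0,1]$. It is therefore the tail $\mathbb P(k>l)$ of a random index $k\in\{0,\dots,m\}$. Since $\sum_{l\ge0}(2-l/a)\pi_l=2-t/a$, we get
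$$\mathbb E\,G_{o_k}=\kappa+\sum_{l\le2}\beta_l\pi_l+\sum_{l\ge m}(2-l/a-\kappa)\pi_l+O(m\delta).$$
For $t\le1/B$, the last two terms are $O(\eta)$. We call this distribution on $o_0,\dots,o_m$ the *source* of $\kappa+\sum_l\beta_l\pi_l$.

*Step 2: gates.* Make each integrator a wet regime of speed 1 and each rectifier a dry regime. Let regime $j$ jump to the regime of gate $l$ with probability
$$p_{jl}=B^{\iota_j}w_{jl}A_j/A_l .$$
These probabilities sum to at most $B^{-2}$. With the remaining probability $q_j\ge1/2$, regime $j$ jumps to the source of
$$q_j^{-1}\Big[\frac{\iota_j}{a}+e^{-t}\Big(A_jb_j(Bt)+\sum_lp_{jl}\iota_l\Big)\Big].$$
Here $\kappa\le2/a$ and $|\beta_l|\le4/B$. Since $D\le\sqrt B$, we have $B\ge8a$ once $B_0$ is large. So (13) holds.

If (12) holds for the earlier gates, then
$$\bar G_j=\iota_j/a+e^{-t}B^{\iota_j}A_jz_j(Bt)+\text{error}.$$
The error is at most the largest error of an input gate plus $O(\eta)$. For a rectifier, (11) now gives (12). For an integrator, the function $\hat G=e^{-t}(A_jf_j(Bt)-1)$ satisfies $\hat G(0)=-1$ and $\hat G'+\hat G=e^{-t}BA_jz_j(Bt)$. So (10) gives (12). ∎

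We next build a circuit that oscillates. For $w>0$, define the *comb*
$$C_{T,\varphi}(x)=\sum_{j\in\mathbb Z}\Big(1-\frac{(x-\varphi-jT)^2}{w^2}\Big)^+ .$$

***Proposition 8***

*Let $M\ge2$ and $k\ge1$ be integers, $N=M^k$, and $w=1/(200N)$. There is a circuit with at most $6Mk$ gates, depth at most $6k+4$, and weight at most $3/w^3$, such that:*

*(a) every gate feeding a rectifier is an integrator;*

*(b) on $[0,1]$, the comb $C_{1/N,1/2}$ is a sum of at most $N$ rectifiers of depth at most $6k+1$;*

*(c) the last gate is a rectifier whose input is alternately equal to $1$ and below $-1$ at the points $l/(2N)$, $1\le l\le2N$.*

**(Proof of Proposition 8)**

We first translate a comb exactly. Let $T\le1$ and $4w\le\sigma\le T/2$. Let $\xi(x)\in[0,T)$ be the remainder of $x-\varphi$ modulo $T$. Let $E$ be the convolution of $(\xi-\sigma)^2$ with the probability density $\frac3{4w}(1-x^2/w^2)^+$.

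At each point $\varphi+jT$, the function $(\xi-\sigma)^2$ jumps by $-T(T-2\sigma)$, and its derivative jumps by $-2T$. Hence
$$E''=2-\frac3{4w}\big(2T\,C_{T,\varphi}+T(T-2\sigma)C_{T,\varphi}'\big).$$
With $F_1=\int_0^xC_{T,\varphi}$ and $F_2=\int_0^xF_1$, this gives
$$-E=\frac3{4w}\big(2TF_2+T(T-2\sigma)F_1\big)-x^2-E_1x-E(0).$$
Here $|E(0)|\le1$. Also $|E_1|\le2$, because $E_1$ is an average of $2(\xi-\sigma)$. The coefficients of $F_1$ and $F_2$ are non-negative. So $z=6/5-E/w^2$ is an admissible rectifier input, of weight at most $3/w^3$.

The density has variance $w^2/5$. Thus $z=1-(\xi-\sigma)^2/w^2$ when $w\le\xi\le T-w$. For the other values of $\xi$, we have $E\ge(\sigma-2w)^2\ge4w^2$, so $z<-1$. Consequently
$$z^+=C_{T,\varphi+\sigma}.$$
A translation therefore takes two integrators and one rectifier.

On $[0,1]$, the comb $C_{1,1/2}$ is a single rectifier. Given $C_{T,1/2}$ with $T\ge M/N$, translate it twice by $jT/(2M)$, for each $j=1,\dots,M-1$. The original comb and these $M-1$ translates sum to $C_{T/M,1/2}$. This stage uses $6(M-1)$ gates and adds 6 to the depth. After $k$ stages we obtain (b), since $1+(M-1)k\le N$. One more translation, with $T=1/N$ and $\sigma=T/2$, gives (c). Property (a) holds by construction. ∎

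### 4.3 Bounded switching case

***Proposition 9***

*For sufficiently small $\varepsilon$ and $L^2\le I\le1/\varepsilon$, we have $\ln\mathcal N_b(I,\varepsilon)=\Theta(\sqrt{L\ln I})$.*

**(Proof of Proposition 9)**

*Upper bound.* Use Proposition 5 with $k=\lceil\sqrt{L/\ln I}\rceil\le I$. Since $\lambda/(\delta^2\varepsilon)\le e^{3L}$, the logarithm of the number of bands is
$$O(L/k+k\ln I)=O\big(\sqrt{L\ln I}\big).$$

*Lower bound.* Apply Proposition 7 to the circuit of Proposition 8. Take $D=6k+4$ and $B=B_1N^3$, with a large absolute constant $B_1$. The river has at most $32Mk$ regimes, and for an absolute $C_1\ge2$,
$$\ln(1/\delta)=10D\ln B\le C_1k^2\ln M,\qquad a=6\ln(1/\delta).$$
The wet regimes and the return regime are slow for $\Lambda=a$. By (a), a dry regime leads only to wet regimes or to $0$, and $0$ leads to the return regime. So (2) holds with $\Lambda=a$.

The last gate has $A_j\ge B^{D}\eta$, while its error is $O(D\eta)$. By (c), $\bar G_j$ alternates in sign at $2N$ points and has modulus at least $10\eta$ there. By Proposition 6, every $\delta$-optimal stationary policy has at least $N=M^k$ bands in this regime.

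It remains to choose
$$M=\Big\lfloor\exp\min\{\tfrac12\ln I,\ L/C_1\}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{L/(C_1\ln M)}\Big\rfloor .$$
For small $\varepsilon$ we have $M\ge2$ and $k\ge1$. Also $\delta\ge\varepsilon$, $a\le6L\le I$, and $32Mk\le32I^{3/4}\le I$. So the river belongs to the required class, and every $\varepsilon$-optimal policy is $\delta$-optimal. Since $\ln I\le L$, we have $\ln M=\Omega(\ln I)$. Therefore
$$\ln N=k\ln M\ge\tfrac12\sqrt{L\ln M/C_1}=\Omega\big(\sqrt{L\ln I}\big).\qquad∎$$

### 4.4 Unrestricted case

A slow integrator strongly attenuates a rapidly oscillating signal. Without (2), the speed of a wet regime can be matched to the current period. Each doubling of the frequency then costs only a constant factor in amplitude. For this we need a translation based on the filter
$$(H_Tf)(x)=\int_0^\infty e^{-s}f(x-Ts)\,\mathrm ds,\qquad H=H_1 .$$

Put $\omega=1/200$ and $Q(x)=(1+x)e^{-x}$. The function $Q$ increases to its maximum $Q(0)=1$ and then decreases. Define
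$$\theta=\max\{Q(-\omega/2),Q(\omega/2)\}\in(0.99,1),\qquad\psi_*=(Q-\theta)^+ .$$
Then $\psi_*$ is supported in $[-\omega/2,\omega/2]$.

***Proposition 10***

*Let $\psi\ge0$ be continuous, non-zero and supported in $[-\omega,\omega]$. Put $f=\sum_{j\in\mathbb Z}\psi(\cdot-j)$. There are $u,v>0$ such that $z=uH^2f+vHf-\theta$ satisfies*
$$z^+=\sum_{j\in\mathbb Z}\psi_*(\cdot-\tfrac14-j),\qquad z(\tfrac14)=1-\theta>0,\qquad z(0)\le0.99-\theta<0 .$$

**(Proof of Proposition 10)**

On 1-periodic functions, $H^2+\mu H$ is periodic convolution with the kernel
$$\sum_{j\ge0}(x+j+\mu)e^{-x-j}=\frac{e^{-x}}{1-e^{-1}}\Big(x+\mu+\frac1{e-1}\Big),\qquad0\le x<1.$$
Let $Z=\int e^s\psi(s)\,\mathrm ds$ and $\bar s=Z^{-1}\int se^s\psi(s)\,\mathrm ds\in[-\omega,\omega]$. Choose
$$\mu=\frac34-\frac1{e-1}+\bar s>0,\qquad u=\frac{e^{1/4}(1-e^{-1})}Z,\qquad v=\mu u .$$
For $\omega\le x\le1-\omega$, direct integration gives $z(x)+\theta=Q(x-\frac14)$.

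For $|x|\le\omega$, the kernel is evaluated only on $[0,2\omega]\cup[1-2\omega,1)$. Since $\int\psi\le e^\omega Z$, the value $z+\theta$ is at most the supremum of $e^\omega(x'+\frac34+\omega)e^{1/4-x'}$ over this set. This is at most
$$\max\{0.765\,e^{1/4},\ 1.755\,e^{-0.735}\}<0.99 .\qquad∎$$

***Proposition 11***

*There is an absolute constant $C_2$ such that, for every large $n$, some irreducible river with at most $C_2n$ regimes, $c=d=\lambda=1$, and $\delta\ge2^{-C_2n}$ has the following property: every $\delta$-optimal stationary policy has at least $2^n$ bands in one regime.*

*Consequently, $\ln\mathcal N(I,\varepsilon)=\Theta(L)$ for sufficiently small $\varepsilon$ and $L\le I\le1/\varepsilon$.*

**(Proof of Proposition 11)**

*Step 1: exact doubling.* Consider a $T$-periodic pulse train whose pulses lie within $\omega T$ of their centres. Apply Proposition 10 three times in succession, rescaled to period $T$. The first and third outputs have identical pulses and are displaced by $T/2$. Their sum has period $T/2$. In units of this new period, its pulse is $\psi_*(\cdot/2)$, which is supported in $[-\omega,\omega]$. So the stage can be repeated.

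We start from the comb of Proposition 8. Only three pulse shapes then occur: $(1-x^2/\omega^2)^+$, $\psi_*$ and $\psi_*(\cdot/2)$. Hence $u+v\le W$ throughout, for an absolute $W\ge1$. All pulse trains and their filtered versions take values in $[0,1]$.

*Step 2: the initial signal.* Put $C_3=2(8W)^3$, and fix an integer $D\ge10$ with $2^{4D-29}\ge C_3$. Let $B=2^n$ and $N_0=120Dn$. For large $n$, Proposition 7 applies to the circuit of Proposition 8 with $M=N_0$ and $k=1$. It gives $\eta=2^{-5Dn}$.

Say that a distribution on working regimes *carries* $f$, with amplitude $A$ and error $\Delta$ from $x_0$, if its average of the $G_i$ is within $\Delta$ of $e^{-t}Af(Bt)$ whenever $x_0\le Bt\le1$. Distributions with amplitudes $A_l$ can be mixed with weights proportional to $1/A_l$. The mixture carries the sum of their functions with amplitude $(\sum_l1/A_l)^{-1}$, and its error is at most the largest of theirs.

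By (12) and Proposition 8(b), the comb $C_{1/N_0,1/2}$ is carried from $x_0=1/10$, with error $O(\eta)$ and an amplitude between $B^{-29}$ and $B^{-4}$.

*Step 3: a filter.* Suppose that a $T$-periodic $f$ is carried with data $(A,\Delta,x_0)$. Append a wet regime of speed $r=1+B/T$. It jumps with probability $1/2$ to the carrying distribution, and otherwise to the source of the constant $2/(ar)$. This constant cancels the term $-1/a$ in (10).

Put $A'=\frac12(1+T/B)A\in[A/2,A]$. Since $T(H_Tf)'+H_Tf=f$, the function $\hat G=e^{-t}A'(H_Tf)(Bt)$ solves
$$\hat G'=r\big(\tfrac12e^{-t}Af(Bt)-\hat G\big).$$
Compare this with (10). At $x=Bt\ge x_0$, the difference of the solutions is at most $\Delta+O(\eta)+4e^{-(x-x_0)/T}$. So the new regime carries $H_Tf$ with amplitude $A'$ and error $\Delta+O(\eta)$ from $x_0+T\ln(1/\eta)$.

*Step 4: a rectifier.* Suppose that $H_Tf$ and $H_T^2f$ are carried with amplitudes $A'\ge A''$. Put $A^*=A''/(2W)$. Append a dry regime that jumps to them with probabilities $vA^*/A'$ and $uA^*/A''$. With the remaining probability $q\ge1/2$, it jumps to the source of $-q^{-1}A^*\theta e^{-t}$. Condition (13) holds because $A^*\le B^{-4}$.

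This regime has $\bar G=e^{-t}A^*z(Bt)$ up to the previous error plus $O(\eta)$, where $z$ is the rescaled function of Proposition 10. By (11), it carries $z^+$.

*Step 5: counting.* Perform $n$ doubling stages. Each adds six wet and three dry regimes, and divides the amplitude by at most $C_3$. The river has $O(n)$ regimes. Also $\ell\le6D+6n\le10Dn$, so Propositions 6 and 7 remain valid. The starting point $x_0$ increases in total by at most
$$\sum_{j\ge0}\frac{6\ln(1/\eta)}{2^jN_0}=\frac{\ln2}{2}<0.4 .$$
Thus all estimates hold for $Bt\in[1/2,1]$. The last rectifier has amplitude at least $B^{-29}C_3^{-n}\ge B^D\eta$ and error $O(n\eta)$.

By Proposition 10, its input takes a positive and a negative value in each period, both bounded away from zero by an absolute constant. The interval $[1/2,1]$ contains $2^{n-2}N_0>2^n$ periods. For large $n$, Proposition 6 therefore forces at least $2^n$ bands. Since $\delta=2^{-10Dn}$, the first assertion follows.

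For the second assertion, take $n=\lfloor L/C_2\rfloor$. The river then has at most $L\le I$ regimes, and $\delta\ge\varepsilon$. So $\ln\mathcal N=\Omega(L)$. Proposition 4 gives $\mathcal N\le I\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-3}$. ∎

### 4.5 Related issues

*Remark 1 (chains without cycles)*

Proposition 3 uses a cycle of regimes, but Proposition 11 does not need one. Its proof is unchanged if the return regime is deleted and $0$ is made absorbing.

Conversely, for a chain without cycles, (8) gives $u^I=\Phi$ on the single cell $(0,1]$. The counting in Proposition 5 then bounds the exactly optimal policy. For large $I$, the worst-case number of optimal bands over chains without cycles therefore lies between $2^{\Omega(I)}$ and $2^{O(I\ln I)}$.

*Remark 2 (numerical schemes)*

Suppose that a scheme describes the policy in one regime by the sign of a piecewise polynomial of degree $p$ on $J$ cells. That policy has $O(J(p+1))$ bands, however the cells are chosen. For the river of Proposition 11, $\delta$-optimality thus requires $J(p+1)=\Omega(2^n)$.

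Hence no such description can have size polynomial in $I$, $\ln(1/\varepsilon)$ and $\ln(1/\delta)$ for all rivers, even with adaptive meshes and arbitrary order. Proposition 9, with $I=\lceil L^2\rceil$, gives the same conclusion under (2).

## 5. Conclusions

The threshold assumption of Yoshioka (2020) cannot be proved for general rivers, and no fixed number of bands can replace it once there are three regimes. For nearly optimal policies, we determined the logarithm of the worst-case number of bands up to a constant factor. In the stated ranges it has order $\ln(1/\varepsilon)$ in general, and order $\sqrt{\ln I\,\ln(1/\varepsilon)}$ under bounded switching.

These are worst-case results. They do not contradict the conditional verification result of that paper or its computations for a calibrated river. The lower bounds of Section 4 use widely separated rates and a discount rate that decreases with $\varepsilon$. The sharp counts for a fixed discount rate, for the ergodic criterion, and for a fixed number of regimes are not determined here.
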